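\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ee}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}

\title{A joint Tracy--Widom expansion for the two extreme eigenvalues of white sample covariance matrices, including nearly square ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real $n\times p$ matrix with i.i.d.\ standardized entries having finite moments of all orders. Suppose that $p<n\le\gamma p$, and put $d=n-p$. We study the joint law of the largest and smallest eigenvalues of $X^\T X$, which determines the level of Roy's two-sided test. After a logarithmic transformation and a kurtosis shift, and for arguments bounded below, the joint distribution function differs from a product of two Tracy--Widom laws by an error of exact order $d^{-2/3}$ as $d\to\infty$. We compute this error up to $O(d^{-5/6+\ee})$. The entries may be discrete, and $d$ may grow arbitrarily slowly.

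The expansion shows that the logarithm always reduces the quadratic term of the error for the smallest eigenvalue and always enlarges it for the largest. When $d$ is proportional to $n$, the leading dependence between the two eigenvalues changes sign as the fourth moment of the entries crosses $5/2$.
\end{abstract}

\section{Introduction}

Let $X$ be an $n\times p$ data matrix and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $X^\T X$. The union intersection test of Roy (1953) accepts the hypothesis $\Sigma=I$ when all eigenvalues lie in a given interval. Its level is therefore determined by
\[
P\{x_0\le\lambda_p,\ \lambda_1\le y_0\}.
\]
This probability also measures how close a random matrix is to a multiple of an isometry. In that context, matrices of random signs are as important as Gaussian ones.

For Gaussian data with $n/p\to\gamma$, Johnstone (2001) proved that the rescaled $\lambda_1$ converges to the orthogonal Tracy--Widom law $F=F_1$. Following the work of El Karoui (2006) on complex data, Ma (2008, 2012) obtained the rate $p^{-2/3}$ for even $p\ne n$. For $\gamma>1$ he obtained the same rate for $\log\lambda_p$. In his simulations the logarithm made the approximation worse for $\lambda_1$ and better for $\lambda_p$. The gain was largest for $n/p$ near one, where the hard edge at the origin approaches the spectrum and his bound is no longer uniform. This raises three questions. What governs the accuracy as $n/p\to1$? Does the accuracy survive without the Gaussian assumption, and for the two eigenvalues jointly? Why does the logarithm act differently at the two edges?

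For Gaussian data there has been progress on several of these points. Bornemann (2024) expanded the law of $\lambda_1$, with the real case resting on additional hypotheses. Bornemann (2023) expanded the transition from the limiting hard edge law to $F$, and Bornemann (2010) found the leading dependence between the extreme eigenvalues of the GUE. Li, Valk\'o and Xu (2026) proved the soft edge limit at the lower edge of Laguerre $\beta$-ensembles in the nearly square regime.

For general entries, the Tracy--Widom limit of $\lambda_p$ holds when $n/p$ stays away from one (Feldheim and Sodin, 2010; Pillai and Yin, 2014). Tao and Vu (2010) proved universality at the hard edge, and Wang (2022) gave a quantitative version for $n-p=n^{o(1)}$. For $\lambda_1$, Schnelli and Xu (2023) obtained the rate $n^{-1/3+\ee}$. The fourth cumulant is known to enter the first correction at the hard edge (Edelman, Guionnet and P\'ech\'e, 2016). In sparse models it produces a shift of the soft edge (Hwang, Lee and Schnelli, 2019) and a Gaussian fluctuation of it (Huang, Landon and Yau, 2020).

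\vskip 1em
\textit{Statement of the theoretical result.} Throughout, the entries of $X$ are independent copies of a real random variable $\xi$ with
\begin{equation}\label{eq:xi}
\E\xi=0,\qquad \E\xi^2=1,\qquad \E|\xi|^k<\infty\ \text{ for all }k.
\end{equation}
Put $\kappa=\E\xi^4-3$, $d=n-p$, $n'=n-\frac12$, $p'=p-\frac12$, and
\[
r=\sqrt{n'p'},\qquad \mu_\pm=(\sqrt{n'}\pm\sqrt{p'})^2,\qquad
\tau_\pm=(r\mu_\pm)^{-1/3},\qquad \delta_\pm=(r\tau_\pm)^{-1}.
\]
The constants $\mu_\pm$ and $\tau_\pm$ are those of Ma (2008). If $p<n\le\gamma p$, then $\tau_+\asymp n^{-2/3}$, $\tau_-\asymp d^{-2/3}$ and $\delta_\pm=O(n^{-1/3})$. Define
\[
U_+=\frac{\log(\lambda_1/\mu_+)-\kappa/r}{\tau_+},\qquad
U_-=\frac{\log(\mu_-/\lambda_p)-\kappa/r}{\tau_-},
\]
and let $\cE_\pm(s)=\alpha_\pm s^2F'(s)+\beta_\pm F''(s)$, where
\[
\alpha_\pm=\pm\frac{\tau_\pm}{10}+\frac{\delta_\pm^2}{20},\qquad
\beta_\pm=\pm\frac{\tau_\pm}{5}+\Bigl(\frac\kappa2-\frac3{20}\Bigr)\delta_\pm^2 .
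\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:xi}, and fix $\gamma>1$, $s_0\in\mathbb R$ and $\ee>0$. There is a constant $C$, depending only on these numbers and on the moments of $\xi$, such that for all $p<n\le\gamma p$ and all $s_+,s_-\in[s_0,\infty]$,
\begin{equation}\label{eq:main}
\begin{split}
P\{U_+\le s_+,\,U_-\le s_-\}={}&F(s_+)F(s_-)+\cE_+(s_+)F(s_-)+F(s_+)\cE_-(s_-)\\
&-\bigl(\kappa+\tfrac12\bigr)\delta_+\delta_-F'(s_+)F'(s_-)+\mathrm{Rem},
\end{split}
\end{equation}
where
\[
|\mathrm{Rem}|\le C\bigl(d^{-1}+d^{-1/3}n^{-1/2+\ee}\bigr).
\]
For the law of $U_+$ alone, $n=p$ is also allowed and the remainder is at most $Cn^{-5/6+\ee}$.
\end{theorem}

For small $\ee$ the remainder is $O(d^{-5/6+\ee})$, which is $o(d^{-2/3})$ however slowly $d$ grows. No density or symmetry of $\xi$ is assumed, and $p$ may have either parity.

\begin{remark}
The theorem concerns data with known mean and variance and with $n/p$ bounded. The remainder is an absolute error, and we do not claim that the exponent $5/6$ is optimal.
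\end{remark}

The proof has two parts. For Gaussian data we derive a determinant formula for the two-sided probability in terms of a single Laguerre function. For general data we interpolate to the Gaussian case. Two rows and two columns can be made Gaussian at small cost, and the resulting rotation invariance turns the fourth cumulant term into a heat equation in the thresholds. The argument uses neither Dyson Brownian motion nor eigenvalue rigidity. Bourgade and Huang (2026) give a different route to universality, through loop equations.

\vskip 1em
\textit{Organization of the paper.} Section \ref{sec:stat} draws consequences from Theorem \ref{thm:main}. Section \ref{sec:rmt} treats Gaussian data, and Section \ref{sec:proof} passes to general data. Section \ref{sec:lag} proves the Laguerre asymptotics, and Appendix \ref{app} proves a resolvent bound.

\section{Statistical Implications and Discussion}\label{sec:stat}

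\subsection{Quality of the approximation}

The accuracy is governed by $n-p$, and not by the size of the matrix.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main} there are $c,C,d_0>0$ such that, for $d\ge d_0$,
\[
c\,d^{-2/3}\le\sup_{s_\pm\ge s_0}\bigl|P\{U_+\le s_+,U_-\le s_-\}-F(s_+)F(s_-)\bigr|\le C\,d^{-2/3}.
\]
The upper bound also holds for $U_-$ alone, and so does the lower bound if $n\le6p$.
\end{corollary}

\begin{proof}
The upper bounds are immediate. The functions $s^2F'$ and $F''$ are linearly independent on every interval. Otherwise, by analyticity, $F'$ would be a multiple of $e^{cs^3}$, which is not integrable. So the error for $U_\pm$ is at least a constant times $|\alpha_\pm|$, less the remainder. Since $\delta_\pm^2=\tau_\pm\mu_\pm/r$, we have $20\alpha_\pm=\tau_\pm(\mu_\pm/r\pm2)$. If $n\le6p$ and $d$ is large, then $\mu_-\le r$ and $|\alpha_-|\ge\tau_-/20$. If $n>6p$, then $\alpha_+\asymp d^{-2/3}$.
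\end{proof}

\subsection{Dependence between the extreme eigenvalues}

Subtracting the product of the marginals from \eqref{eq:main} gives
\[
P\{U_+\le s_+,U_-\le s_-\}-P\{U_+\le s_+\}P\{U_-\le s_-\}
=-\bigl(\E\xi^4-\tfrac52\bigr)\delta_+\delta_-F'(s_+)F'(s_-)+O(d^{-5/6+\ee}).
\]
Let $d\asymp n$, so that $\delta_+\delta_-\asymp n^{-2/3}$, and fix $s_\pm$. Consider the two-sided test built from the exact marginal laws as though they were independent. For large $n$, its true level exceeds the nominal level if $\E\xi^4>5/2$, as for Gaussian data. It is below the nominal level if $\E\xi^4<5/2$, as for random signs.

\subsection{Transformation}

Using the power $\lambda^q$ in place of $\log\lambda$ replaces $U_\pm$ by $\pm(e^{\pm q\tau_\pm U_\pm}-1)/(q\tau_\pm)$. For bounded arguments, a Taylor expansion of \eqref{eq:main} shows that only the coefficient of $s^2F'$ changes. It becomes
\[
\alpha^{(q)}_\pm=\frac{\tau_\pm}{20}\Bigl(\frac{\mu_\pm}r\pm2\mp10q\Bigr).
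\]
Since $\mu_+\ge4r$ and $\mu_->0$, for every $n>p$ we have
\[
|\alpha_+^{(1)}|<|\alpha_+^{(0)}|,\qquad |\alpha_-^{(0)}|<|\alpha_-^{(1)}|.
\]
Thus the logarithm enlarges this term for $\lambda_1$ and reduces it for $\lambda_p$, whatever the law of the entries. As $n/p\to1$ the reduction tends to a factor of four. This agrees with the numerical findings of Ma (2008). The term vanishes for $q=\frac15\pm\mu_\pm/(10r)$, which for nearly square data suggests the statistics $\lambda_1^{3/5}$ and $\lambda_p^{1/5}$.

\section{Random Matrix Theory}\label{sec:rmt}

Put $m_+=n$ and $m_-=d$. Let $m=n$ when only $U_+$ is considered, and $m=d$ otherwise. Theorem \ref{thm:main} is trivial for bounded $m$, so from now on $m$ is large.

\begin{theorem}\label{thm:gauss}
If $\xi$ is Gaussian, then \eqref{eq:main} holds with $\mathrm{Rem}=O(1/m)$. For large $m$, the distribution functions of $U_\pm$ are Lipschitz on $[s_0,\infty)$, with a constant depending only on $s_0$ and $\gamma$.
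\end{theorem}

\subsection{Operator determinant and kernel representation}

Let $N=p-1$, $a_k=\sqrt{k(k+d)}$, and
\[
\phi_k(x)=\sqrt{k!/(k+d)!}\;x^{d/2}e^{-x/2}L_k^d(x),\qquad \psi_k(x)=x^{-1/2}\phi_k(x).
\]
A dot denotes $x\,d/dx$. The classical identities for Laguerre polynomials (Szeg\H o, 1975, Chapter V) give
\begin{gather}
\dot\phi_k=\Bigl(k+\frac{d-x}2\Bigr)\phi_k-a_k\phi_{k-1},\qquad
(x\psi_k)'=\tfrac12(a_{k+1}\psi_{k+1}-a_k\psi_{k-1}),\label{eq:ladder}\\
\ddot\phi_N=Q\phi_N,\qquad Q(x)=\tfrac14(x-\mu_+)(x-\mu_-).\label{eq:ode}
\end{gather}
The use of such relations to invert the matrix below goes back to Widom (1999) and Adler et al.\ (2000).

Write $\psi=(\psi_0,\dots,\psi_N)^\T$. For an interval $I$ put
\[
\ell_I=\int_I\psi,\qquad B_I=\iint_{x<y,\ x,y\in I}\psi(x)\psi(y)^\T\,dx\,dy=\tfrac12(A_I+\ell_I\ell_I^\T),
\]
where $A_I$ is antisymmetric. We omit the subscript when $I=(0,\infty)$. The density of the ordered eigenvalues is proportional to $\det[\psi_j(\lambda_k)]$. By de Bruijn (1955), its integral over $I$ is, up to sign, the Pfaffian of $A_I$ for even $p$, and the Pfaffian of $A_I$ bordered by $\ell_I$ for odd $p$. In both cases the square equals $\det A_I+\ell_I^\T\mathrm{adj}(A_I)\ell_I=\det(2B_I)$, because one of the two summands vanishes. Hence
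\begin{equation}\label{eq:ratio}
P\{\text{all }\lambda_k\in I\}^2=\det B_I/\det B.
\end{equation}

We now invert $B$. For $k<N$, orthonormality gives $\int\psi_j(x)\int_x^\infty-(y\psi_k)'\,dy\,dx=\delta_{jk}$. So column $k$ of $B^{-1}$ consists of the coefficients of $-(y\psi_k)'$ in \eqref{eq:ladder}. These functions have integral zero, whence $\ell^\T B^{-1}=b\,e_N^\T$ for some $b\ne0$. From $B+B^\T=\ell\ell^\T$ we get
\[
B^{-1}+(B^{-1})^\T=b^2e_Ne_N^\T .
\]
The last column of $B^{-1}$ therefore represents $\frac12(a_N\psi_{N-1}+b^2\psi_N)$. Integrating it gives $2b=a_N\ell_{N-1}+b^2\ell_N$.

By \eqref{eq:ladder}, $a_{k+1}\ell_{k+1}=a_k\ell_{k-1}$, and $\ell_k=0$ for odd $k$. Thus $b=b_N$ equals $2/\ell_N$ for even $N$ and $a_N\ell_{N-1}/2$ for odd $N$. It follows that $b_Nb_{N-1}=a_N$. Evaluating $\ell_0$ and solving this recursion, we find
\[
b^2=\frac{2\,\Gamma(\frac{n+1}2)\Gamma(\frac{p+1}2)}{\Gamma(\frac n2)\Gamma(\frac p2)}=r+O(1/n).
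\]

Put $g_-=b\psi_N$, $g_+=(-1)^Ng_-$ and $M(x,y)=\psi(y)^\T B^{-1}\psi(x)$. We have $\int g_-=1+(-1)^N$, and therefore
\begin{equation}\label{eq:Mprop}
M(x,y)+M(y,x)=g_-(x)g_-(y),\quad \int M(x,y)\,dy=g_-(x),\quad \int M(x,y)\,dx=g_+(y).
\end{equation}
Let
\[
W(x,y)=\phi_N(x)\dot\phi_N(y)-\dot\phi_N(x)\phi_N(y),\qquad T(x,y)=\sqrt{y/x}\,\frac{W(x,y)}{x-y}.
\]
By the Christoffel--Darboux formula and \eqref{eq:ladder},
$\sum_{k<N}\psi_k(x)y\psi_k(y)=T(x,y)-\frac12\psi_N(x)y\psi_N(y)$.
Also $(y\psi_N)'+a_N\psi_{N-1}=\frac12(n+p-1-y)\psi_N$. Inserting these in the description of $B^{-1}$ gives
\begin{equation}\label{eq:central}
M(x,y)=-\partial_yT(x,y)+\frac{\tilde\mu_+-y}{4b^2}\,g_-(x)g_-(y),
\end{equation}
where $\tilde\mu_\pm=n+p-1\pm2b^2=\mu_\pm+O(1/n)$.

\begin{proposition}\label{prop:det}
For $0\le x_0<y_0\le\infty$,
\begin{equation}\label{eq:det}
P\{x_0\le\lambda_p,\ \lambda_1\le y_0\}^2=\det\begin{pmatrix}I-K_-&-M\\-L&I-K_+^\T\end{pmatrix}
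\end{equation}
on $L^1(0,x_0)\oplus L^\infty(y_0,\infty)$, with the finite rank kernels
\begin{align*}
K_-(x,y)&=T(x,y)+g_-(x)\Bigl[1-\int_0^y\frac{\tilde\mu_+-z}{4b^2}\,g_-(z)\,dz\Bigr],\\
K_+(x,y)&=T(x,y)+g_+(x)\Bigl[1-\int_y^\infty\frac{z-\tilde\mu_-}{4b^2}\,g_+(z)\,dz\Bigr],\\
L(y,x)&=(-1)^N\Bigl(1-\int_y^\infty g_+\Bigr)\Bigl(1-\int_0^xg_-\Bigr)-\int_0^x\!\int_y^\infty M(z,z')\,dz'\,dz .
\end{align*}
\end{proposition}

\begin{proof}
By \eqref{eq:Mprop} and \eqref{eq:central}, these kernels can be written as
\[
K_-(x,y)=\int_y^\infty M(x,z)\,dz,\quad K_+(x,y)=\int_0^yM(z,x)\,dz,\quad
L(y,x)=\int_0^yK_-(z,x)\,dz-1 .
\]
For $I=(x_0,y_0)$ we have
\[
B-B_I=\int_0^{x_0}\psi(x)\Bigl(\int_x^\infty\psi\Bigr)^{\!\T}dx+\int_{y_0}^\infty\Bigl(\int_{x_0}^y\psi\Bigr)\psi(y)^\T dy .
\]
Let $\mathbf 1$ be the operator with constant kernel one from the first space to the second. The identity $\det(I-CD)=\det(I-DC)$ turns \eqref{eq:ratio} into the determinant of
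\[
\begin{pmatrix}I-K_-&-M\\-L-\mathbf 1+\mathbf 1K_-&I-K_+^\T+\mathbf 1M\end{pmatrix}.
\]
Adding $\mathbf 1$ times the first row to the second gives \eqref{eq:det}.
\end{proof}

\subsection{Scaling the kernel}

Put $u_\pm(s)=(\mp1)^N\tau_\pm^{-1/2}\phi_N(\mu_\pm e^{\pm\tau_\pm s})$. The next lemma is proved in Section \ref{sec:lag}.

\begin{lemma}\label{lem:airy}
For $j=0,1,2$, $s\ge s_0$ and large $m_\pm$,
\[
\Bigl|\frac{d^j}{ds^j}\bigl\{u_\pm-\Ai-\alpha_\pm(s^2\Ai'-s\Ai)\bigr\}\Bigr|\le Cm_\pm^{-1}e^{-2s}.
\]
\end{lemma}

Substitute $x=\mu_\pm e^{\pm\tau_\pm s}$ in \eqref{eq:det}. Attach the Jacobian of a lower edge variable to the row, and that of an upper edge variable to the column. Write $S_A$ for the Airy kernel, and set
\[
J(s)=1-\int_s^\infty\Ai,\qquad K=S_A+\Ai\otimes J,\qquad
(\mathcal Nk)(s,s')=\partial_s(s^2k)+s'^2\partial_{s'}k.
\]

\paragraph{Diagonal blocks.} Fix an edge, put $\theta=\pm\tau_\pm$, and drop the subscripts. Then
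\[
\tau x\,T(x,x')=\frac{\theta\,\{u(s)u'(s')-u'(s)u(s')\}}{2\sinh(\theta(s-s')/2)},\qquad
\tau x\,g(x)=\frac b{\sqrt r}\,e^{\theta s/2}u(s).
\]
The linear weight inside the integral in $K_\pm$ is $1+\delta^2s/4$ to first order, and $\theta/2+\delta^2/4=5\alpha$. Lemma \ref{lem:airy} and $\Ai''=s\Ai$ give
\begin{align*}
\tau x\,T&=S_A+\alpha\,\mathcal NS_A-2\alpha\,\Ai\otimes\Ai'+O(m_\pm^{-1}e^{-s}),\\
\tau x\,g&=\Ai+\alpha(s^2\Ai)'+(\theta/2-3\alpha)\Ai''+O(m_\pm^{-1}e^{-s}).
\end{align*}
In the first line the error in the numerator is antisymmetric, so the case $j=2$ of the lemma controls its quotient by $s-s'$. The integrand in $K_\pm$ becomes $\Ai+\alpha(s^2\Ai+2\Ai')'$ with the same error. So the square bracket in $K_\pm$ equals $J+\alpha s'^2J'+2\alpha\Ai'+O(m_\pm^{-1})$. The terms $\Ai\otimes\Ai'$ cancel, and the scaled kernel $K_\pm$ is
\begin{equation}\label{eq:diag}
K+\alpha_\pm\,\mathcal NK+\beta_\pm\,\Ai''\otimes J+O(m_\pm^{-1}e^{-s}).
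\end{equation}
Here we used that $\beta_\pm=\theta/2-3\alpha_\pm$ when $\kappa=0$.

\paragraph{Off-diagonal blocks.} Carrying out the derivative in \eqref{eq:central} with the help of \eqref{eq:ode}, we obtain
\[
\sqrt{xy}\,M(x,y)=-\frac{\dot\phi_N(x)\dot\phi_N(y)}{y-x}-\frac{(x+y)W(x,y)}{2(y-x)^2}
+\Bigl[\frac{(y-\mu_+)(x-\mu_-)}{4(y-x)}+\frac{\tilde\mu_+-\mu_+}4\Bigr]\phi_N(x)\phi_N(y).
\]
Let $x=\mu_-e^{-\tau_-s}$ and $y=\mu_+e^{\tau_+s'}$. We have $\mu_+-\mu_-=4r$ and $(\tau_+\tau_-)^{3/2}\sqrt{\mu_+\mu_-}=1/r$. After scaling, the second and third terms are $O(n^{-4/3}e^{-s-s'})$. Thus
\begin{equation}\label{eq:off}
\begin{split}
\tau_+\tau_-xy\,M(x,y)&=(-1)^N\tfrac14\delta_+\delta_-\Ai'(s)\Ai'(s')+O(d^{-1}e^{-s-s'}),\\
L(y,x)&=(-1)^NJ(s')J(s)+O(d^{-2/3}).
\end{split}
\end{equation}

\subsection{Proof of Theorem \ref{thm:gauss}}

On $(s,\infty)$ we have $\det(I-K)=F(s)^2$; see Ferrari and Spohn (2005). This also follows from \eqref{eq:det}, \eqref{eq:diag} and Johnstone's theorem. Let $\langle\cdot,\cdot\rangle$ denote integration over $(s,\infty)$, and put $w_j(s)=\langle J,(I-K)^{-1}\Ai^{(j)}\rangle$.

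\begin{lemma}\label{lem:w}
$w_1=-2F'/F$ and $w_2=-2F''/F$.
\end{lemma}

\begin{proof}
Translate $(s,\infty)$ to $(0,\infty)$. The derivative of $K$ in $s$ is then $\Ai'\otimes J$. This proves the first formula. With $f=(I-K)^{-1}\Ai'$, it also gives $w_1'=\langle\Ai,f\rangle+w_1^2+w_2$.

The kernel $\tilde K(x,y)=\int_x^\infty K(z,y)\,dz$ satisfies $\tilde K+\tilde K^\T=1-J\otimes J$, because $S_A(x,y)=\int_0^\infty\Ai(x+z)\Ai(y+z)\,dz$. Integrating $f=\Ai'+Kf$ gives $\int_x^\infty f=-\Ai(x)+\tilde Kf(x)$. Pairing this with $f$ yields
\[
\tfrac12\langle1,f\rangle^2=-\langle\Ai,f\rangle+\tfrac12\langle1,f\rangle^2-\tfrac12w_1^2 .
\]
Hence $w_2=w_1'-\frac12w_1^2=-2F''/F$.
\end{proof}

Conjugate the scaled operator by $e^{s/2}$ on the lower block and by $e^{-s/2}$ on the upper block. All kernels are then $O(e^{-(s+s')/2})$. The leading operator is block triangular, with determinant $F(s_+)^2F(s_-)^2$, and the perturbation is $O(m^{-2/3}e^{-(s+s')/2})$. By Hadamard's inequality applied to the Fredholm series, the determinant equals its first order Taylor expansion up to $O(m^{-4/3})$. The error terms in \eqref{eq:diag} and in the first line of \eqref{eq:off} contribute $O(1/m)$. By triangularity, the error in $L$ does not contribute at first order. Three kinds of terms remain.

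The term $\mathcal NK$ changes each integrand $\det[K(s_i,s_j)]$ of the Fredholm series by $\sum_i\partial_{s_i}(s_i^2\det[K(s_i,s_j)])$. It therefore changes $F(s)^2$ by $s^2(F^2)'$. The term $\Ai''\otimes J$ changes $F^2$ by $-F^2w_2=2FF''$. Finally, the block $M$ multiplies the determinant by $1-\frac14\delta_+\delta_-w_1(s_+)w_1(s_-)$.

Since $F(s_0)>0$, taking square roots gives \eqref{eq:main} with $\kappa=0$. Hadamard's inequality also shows that each one-edge determinant is Lipschitz in its endpoint. As it is bounded below, so is its square root. \qed

\section{Proof}\label{sec:proof}

Fix $0<\ee\le1/10$. We prove Theorem \ref{thm:main} with $2\ee$ in place of $\ee$. The argument covers the joint law and each marginal law. For a marginal law, all references to the other edge are to be omitted.

\subsection{Preliminaries}

We write $Z\prec Z'$, or $Z=O_\prec(Z')$, if $P\{|Z|>n^aZ'\}\le n^{-D}$ for all $a,D>0$ and large $n$, uniformly in all parameters. For deterministic $Z'$ and variables with polynomially bounded moments, this amounts to the corresponding bounds on all moments.

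Call a random $n\times p$ matrix $Y$ \emph{regular} if its entries are independent and centered, have uniformly bounded moments of each order, and have variance one with a bounded number of exceptions. Set
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&Y\\Y^\T&0\end{pmatrix},\qquad R(z)=(H-z)^{-1},\qquad \Lambda(z)=\max_{a,b}|R_{ab}(z)|.
\]
Let $\sigma_k=\sqrt{\lambda_k/n}$ be the singular values of $Y/\sqrt n$, with singular vectors $\mathbf u_k,\mathbf v_k$. We write $\partial_{ij}=\partial/\partial y_{ij}$, and $\partial^\nu$ for a product of $|\nu|$ such derivatives. The Hilbert--Schmidt norm of a matrix or tensor is $\|\cdot\|_2$.

Thresholds $x_\pm=\log\mu_\pm\pm\tau_\pm s_\pm$ are called \emph{admissible} if $-S\le s_\pm\le S+\log m_\pm$. Here $S$ is an arbitrary constant. Several steps use the previous estimate for a larger $S$, and the number of such steps is bounded in terms of $\ee$. Put $E_\pm=(e^{x_\pm}/n)^{1/2}$ and $e_\pm=(\mu_\pm/n)^{1/2}$. Then $e_+e_-=d/n$ and $E_\pm/e_\pm\to1$.

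\begin{lemma}\label{lem:res}
Let $Y$ be regular and let $E=E_\pm$ correspond to an admissible threshold. For $0<\eta\le1$,
\[
\Lambda(E+i\eta)\prec1+(n\eta)^{-1}.
\]
For $\eta=n^{\ee-1}$ we also have $(E+\eta)^2\,n^{-1}\im\tr R(E+i\eta)\prec n^{-\ee/4}$.
\end{lemma}

The proof is in Appendix \ref{app}. If $z_0=E+i\eta$ and $|z-z_0|\le C\eta$, the spectral theorem and the resolvent identity give
\begin{equation}\label{eq:mono}
\Lambda(z)\le\frac{C\eta}{|\im z|}\Lambda(z_0),\qquad \|R(z)\|_2\le\frac{C\eta}{|\im z|}\|R(z_0)\|_2 .
\end{equation}
Let $g$ be supported within $C\eta$ of $E$, with $|g^{(k)}|\le C_k\eta^{-k}$ for all $k$. The Helffer--Sj\"ostrand formula writes $g(H)$ as an integral of $R(z)$ over $|z-E|\le C\eta$. The weight can be taken to be $O(\eta^{-1}|\im z/\eta|^k)$ for any fixed $k$. Differentiating under the integral and using \eqref{eq:mono}, we get
\begin{equation}\label{eq:HS}
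|\partial^\nu g(H)_{ab}|\le C\eta\,n^{-|\nu|/2}\Lambda(z_0)^{|\nu|+1},\qquad
\|\nabla^kg(H)\|_2\le C\eta\,n^{-k/2}\|R(z_0)\|_2^{k+1}.
\end{equation}

\paragraph{Test functions.} Let $h_0=n^{\ee-1}\le h\le n^{-1/2}$ and $\eta=h/\sqrt n$. Fix a smooth nondecreasing function $\varphi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
\Phi_h^\pm(Y)=1-\varphi\Bigl(\sum_k\varphi\bigl(\pm e_\pm\eta^{-1}(\log\lambda_k-x_\pm)\bigr)\Bigr),\qquad
\Phi_h=\Phi_h^+\Phi_h^-,\qquad\Phi=\Phi_{h_0}.
\]
Outside the set
\[
\cW_h=\{|\sigma_1-E_+|\le h/\sqrt n\}\cup\{|\sigma_p-E_-|\le h/\sqrt n\},
\]
the function $\Phi_h$ is locally constant and equals the indicator of $\{x_-\le\log\lambda_p,\ \log\lambda_1\le x_+\}$. The inner sum is $\tr f(H)$ plus a constant, where $g=\eta f'$ satisfies the assumptions of \eqref{eq:HS}. Also $\partial_{ij}\tr f(H)=2n^{-1/2}f'(H)_{i,n+j}$. So for regular $Y$, and $g$ as in \eqref{eq:HS}, Lemma \ref{lem:res} gives
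\begin{equation}\label{eq:point}
\partial^\nu g(H)_{ab}\prec n^{-1}(nh)^{-|\nu|},\qquad \partial^\nu\Phi_h(Y)\prec(nh)^{-|\nu|}.
\end{equation}

\paragraph{Interpolation.} Let $X_t=\sqrt{1-t}\,X+\sqrt t\,X^G$, where $X^G$ is an independent standard Gaussian matrix. Its entries have fourth cumulant $\kappa_t=(1-t)^2\kappa$. Put
\[
P_t(x)=\E\Phi(X_t),\qquad t_1=n^{\ee-1},\qquad \partial_\pm=\partial/\partial x_\pm,\qquad
\partial_*=\frac{\partial_++\partial_-}{\sqrt{np}},\qquad \cD=\sum_{i,j}y_{ij}\partial_{ij}.
\]
Since $\cD$ generates dilations, $\cD\Phi=-2(\partial_++\partial_-)\Phi$.

\subsection{Gaussian smoothing}

The function $\Phi$ varies on a very small scale. A Gaussian component allows us to bound its derivatives, in expectation, as if the scale were larger.

We use Meyer's inequality (Nualart, 2006, Proposition 1.5.7). Let $G$ be a standard Gaussian vector, and let $\nabla^*V=\langle G,V\rangle-\operatorname{div}_GV$ be the adjoint of $\nabla_G$. Put $\|V\|_{k,q}=\sum_{j\le k}(\E\|\nabla_G^jV\|_2^q)^{1/q}$. Then for $1<q<\infty$,
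\begin{equation}\label{eq:meyer}
\|\nabla^*V\|_{k,q}\le C_{k,q}\|V\|_{k+1,q},
\end{equation}
with a constant independent of the dimension. The expectations may include further randomness independent of $G$.

\begin{lemma}\label{lem:smooth}
(a) Let $Y=Y^\circ+hG$ be regular, where $h_0\le h\le n^{-1/2}$ and $G$ is standard Gaussian. Let $\Xi$ be a polynomial of bounded degree in boundedly many entries of $G$, whose coefficients have bounded moments. Suppose that $Y^\circ$ and these coefficients are jointly independent of $G$. Then for $|\nu|\ge1$,
\[
\E\,\Xi\,\partial^\nu\Phi(Y)\prec(nh)^{-|\nu|}\bigl(P\{Y\in\cW_h\}+n^{-2}\bigr).
\]
For $h=h_0$ this holds for every regular $Y$ and every $\Xi$ with bounded moments.

(b) For $t\ge t_1$ and each fixed $k$, $\partial_*^kP_t\prec n^{-k\ee/8}$.
\end{lemma}

\begin{proof}
(a) With $\Phi_h$ in place of $\Phi$, the bound follows from \eqref{eq:point}. This settles the case $h=h_0$ and leaves $\Psi=\Phi-\Phi_h$, which is bounded and vanishes outside $\cW_h$. Expand $\Xi$ in Hermite polynomials. A Hermite polynomial of degree $j$ amounts to $j$ further derivatives and a factor $h^j$. So we may assume that $\Xi$ does not involve $G$.

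Let $\chi$ be a smooth cutoff equal to one within $\eta$ of $E_\pm$ and supported within $2\eta$ of these points. Put
\[
V^{ij}_{kl}=4\chi(H)_{ki}\,\chi(H)_{n+j,n+l}.
\]
The gradient of $\Psi$ is a combination of the matrices $\mathbf u_k\mathbf v_k^\T$ with $\chi(\sigma_k)=1$. Hence $\partial_{ij}\Psi=\langle V^{ij},\nabla\Psi\rangle$. Define
\[
\Theta_0=1,\qquad \Theta_{\nu+(ij)}=\frac{\partial\Theta_\nu}{\partial y^\circ_{ij}}+\nabla^*(\Theta_\nu V^{ij}/h).
\]
Differentiation in $Y^\circ$ and Gaussian integration by parts show, by induction, that
$\E_G\,\partial^\nu\Psi(Y)=\E_G[\Psi(Y)\Theta_\nu]$.

By \eqref{eq:point}, $\partial^\omega V^{ij}_{kl}\prec n^{-2}(nh)^{-|\omega|}$. We have $\nabla_G=h\nabla$, and the tensor $\nabla^kV^{ij}$ has at most $n^{2k+2}$ entries. Therefore
\[
\|\nabla_G^k\,\partial^\omega V^{ij}/h\|_2\prec(nh)^{-|\omega|-1}\qquad\text{for every }k.
\]
By \eqref{eq:meyer}, the product rule and H\"older's inequality, induction on $|\nu|$ gives $\|\partial^\omega_{Y^\circ}\Theta_\nu\|_{k,q}\prec(nh)^{-|\nu|-|\omega|}$ for all $\omega,k,q$. In particular $\Theta_\nu\prec(nh)^{-|\nu|}$, and (a) follows.

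(b) Now take $\eta=h^2=t_1$ and write $X_t=Y^\circ+hG$. For $E=E_\pm$ choose $g$ supported within $C\eta$ of $E$, with $|g^{(j)}|\le C_j(E+\eta)\eta^{-j}$ and with $g(y)-g(-y)=y$ for $|y-E|\le\eta$. If $E\ge3\eta$, take $y$ times a cutoff near $E$. Otherwise take $y/2$ times an even cutoff.

Let $V$ be the upper right block of $2\sqrt n\,g(H)$, summed over the two edges. Then $\cD\Phi=\langle V,\nabla\Phi\rangle$. The same $V$ works for nearby thresholds, so it also works for $\cD^j\Phi$. Thus $\E\cD^k\Phi=\E[\Phi\Theta_k]$, where $\Theta_0=1$ and $\Theta_{j+1}=\nabla^*(\Theta_jV/h)$.

Put $\varrho=n^{-1}\im\tr R(E+i\eta)\prec1$, so that $\|R(E+i\eta)\|_2^2=n\varrho/\eta$. By \eqref{eq:HS} and Lemma \ref{lem:res}, each edge contributes to $\|\nabla_G^jV/h\|_2$ at most
\[
Cn(E+\eta)\varrho^{(j+1)/2}\prec n^{1-\ee/8}.
\]
By \eqref{eq:meyer}, $\E\cD^k\Phi\prec n^{k(1-\ee/8)}$, which is the claim.
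\end{proof}

We will apply Lemma \ref{lem:smooth}(a) to modifications of $X_t$, so we need to bound $P\{Y\in\cW_h\}$ for them.

\begin{lemma}\label{lem:window}
(a) Suppose that $Y$ differs from $X_t$ in one entry and that all matrices on the segment between them are regular. Then $P\{Y\in\cW_h\}\prec P\{X_t\in\cW_{Ch}\}+n^{-2}$.

(b) Suppose that $h=n^{-1/2}$, that $Y$ is regular, and that all but $O(n)$ entries of $Y$ have the same law as those of $X_t$. Then $P\{Y\in\cW_h\}\prec P\{X_t\in\cW_{Ch}\}+n^{-1/2}$.
\end{lemma}

\begin{proof}
Differences of the functions $\Phi_h^\pm$ at displaced thresholds give a bounded function $\Psi\ge\mathbf 1_{\cW_h}$ that is supported in $\cW_{Ch}$ and satisfies the second bound in \eqref{eq:point}.

For (a), expand $\Psi(Y)$ about $X_t$ to an order $k>2/\ee$. The polynomial part vanishes unless $X_t\in\cW_{Ch}$, and the remainder is $O_\prec(n^{-k\ee})$.

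For (b), replace the $O(n)$ entries one at a time. A replacement that preserves the variance changes $\E\Psi$ by $O_\prec(n^{-3/2})$. Each of the boundedly many others changes it by $O_\prec(n^{-1})$.
\end{proof}

\subsection{The evolution equation}

We use the cumulant expansion (Khorunzhy, Khoruzhenko and Pastur, 1996). If $y$ is centered with cumulants $c_j$, Taylor's formula at zero gives
\begin{equation}\label{eq:cum}
\E\,yf(y)=\sum_{j=1}^{k-1}\frac{c_{j+1}}{j!}\,\E f^{(j)}(y)+\int_0^1\E\bigl[\Xi_\vartheta f^{(k)}(\vartheta y)\bigr]d\vartheta,
\end{equation}
where $\Xi_\vartheta$ is a polynomial in $y$ and $\vartheta$. Since rows and columns are exchangeable,
\begin{equation}\label{eq:dt}
\partial_tP_t=\frac{np}2\,\E\bigl[\partial_{11}^2\Phi(X_t)-(1-t)^{-1/2}X_{11}\,\partial_{11}\Phi(X_t)\bigr].
\end{equation}
When \eqref{eq:cum} is applied to $X_{11}$, the second derivatives cancel.

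\begin{proposition}\label{prop:pde}
Let $t\ge1/n$, let the thresholds be admissible, and put $w=P\{X_t\in\cW_{C/\sqrt n}\}+n^{-1/2}$. Then
\[
\partial_tP_t=\frac{d\kappa_t}{dt}\Bigl[\frac12\partial_*^2-\frac1r(\partial_+-\partial_-)\Bigr]P_t+O_\prec(n^{-1/2}w).
\]
\end{proposition}

\begin{proof}
Write $Y=X_t=Y^\circ+hG$ with $h=n^{-1/2}$. All replacements and Taylor expansions below are made in entries of $Y^\circ$. A \emph{term of order $k$} is an expression $\E\,\Xi\,\partial^\nu\Phi(\tilde Y)$ with $|\nu|\ge k$, or an average of such expressions over Taylor parameters. Here $\Xi$ is as in Lemma \ref{lem:smooth}(a), and $\tilde Y$ is a modification as in Lemma \ref{lem:window}(b) that retains the component $hG$. By those lemmas, a term of order $k$ is $O_\prec(n^{-k/2}w)$.

From \eqref{eq:cum} and \eqref{eq:dt},
\begin{equation}\label{eq:34}
\partial_tP_t=np\Bigl[-\frac{\sqrt{1-t}\,\E\xi^3}4\,\E\partial_{11}^3\Phi+\frac1{24}\frac{d\kappa_t}{dt}\,\E\partial_{11}^4\Phi\Bigr]+O_\prec(n^{-1/2}w).
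\end{equation}
Replacing one entry by a Gaussian variable of the same variance changes $\E\partial^\nu\Phi$ by terms of order $|\nu|+3$. Consequently:
\begin{itemize}
\item[$(*)$] Making boundedly many rows and columns Gaussian changes $\E\partial^\nu\Phi$ by $O_\prec(n^{-(|\nu|+1)/2}w)$.
\end{itemize}

\emph{Step 1: the third derivative.} Make the first column Gaussian, one entry at a time. At the end $\E\partial_{11}^3\Phi=0$, because $\Phi$ is invariant under a change of sign of that column. The replacement of entry $(i,1)$ costs a multiple of $\E\partial_{i1}^3\partial_{11}^3\Phi(\tilde Y)$, plus terms of order $7$.

For $i=1$ this expectation is $O_\prec(n^{-3}w)$. For $i\ne1$ it would vanish if the first row were Gaussian, again by a change of sign. By $(*)$ it is therefore $O_\prec(n^{-7/2}w)$. Summing over $i$ gives $\E\partial_{11}^3\Phi\prec n^{-5/2}w$.

\emph{Step 2: rotations.} Let $\tilde Y$ be $Y$ with its first two rows and first two columns made Gaussian. For a $2\times2$ matrix $Z$ placed in the upper left corner, the function $Z\mapsto\E\Phi(\tilde Y+Z)$ is invariant under left and right multiplication by $O(2)$. Its quartic Taylor term is thus a combination of $\|Z\|_2^4$ and $(\det Z)^2$. Both are annihilated by
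$\partial_{11}^4-3\partial_{11}^2\partial_{22}^2-6\partial_{11}\partial_{12}\partial_{21}\partial_{22}$.
Returning to $Y$ by $(*)$, we get
\begin{equation}\label{eq:rot}
\E\partial_{11}^4\Phi=3\,\E\partial_{11}^2\partial_{22}^2\Phi+6\,\E\partial_{11}\partial_{12}\partial_{21}\partial_{22}\Phi+O_\prec(n^{-5/2}w).
\end{equation}

\emph{Step 3: summation over indices.} Let $y$ be an entry of $Y$. By \eqref{eq:cum} and Gaussian integration by parts, $\E\,yf(y)$ equals $\E f'(y)$ plus a remainder involving $f''$. Similarly, $\E(y^2-1)f(y)$ involves only derivatives of $f$. These rules can be applied in several distinct entries at once.

For distinct positions $a,b$ they show that $\E\,y_ay_b\partial_a\partial_b\Phi$ equals $\E\partial_a^2\partial_b^2\Phi$ plus terms of order $5$. Now $\cD^2=\cD+\sum_{a,b}y_ay_b\partial_a\partial_b$. The operator $\cD$ and the pairs $a=b$ give $O(n^2)$ terms of order $2$. The distinct pairs in a common row or column give $O(n^3)$ terms of order $4$. By exchangeability,
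\begin{equation}\label{eq:D2}
\E\cD\Phi\prec nw,\qquad \E\cD^2\Phi=n^2p^2\,\E\partial_{11}^2\partial_{22}^2\Phi+O_\prec(n^{3/2}w).
\end{equation}

Next let $\cV$ be the derivative along the vector field $YY^\T Y-(n+p)Y$. The $(1,1)$ entry of this field is
\[
\sum_{i,j\ne1}y_{1j}y_{ij}y_{i1}+y_{11}\sum_{j\ne1}(y_{1j}^2-1)+y_{11}\sum_{i\ne1}(y_{i1}^2-1)+y_{11}^3-2y_{11}.
\]
Multiply by $\partial_{11}\Phi$ and take expectations. Each summand of the first sum gives $\E\partial_{11}\partial_{12}\partial_{21}\partial_{22}\Phi$ plus terms of order $5$. The other two sums give $O(n)$ terms of order $3$, and the last part is of order $1$. Hence
\begin{equation}\label{eq:V}
\E\cV\Phi=n^2p^2\,\E\partial_{11}\partial_{12}\partial_{21}\partial_{22}\Phi+O_\prec(n^{3/2}w).
\end{equation}
Combining Step 1 with \eqref{eq:34}--\eqref{eq:V}, we obtain
\[
\partial_tP_t=\frac{d\kappa_t}{dt}\,\frac1{np}\,\E\Bigl[\frac18\cD^2\Phi+\frac14\cV\Phi\Bigr]+O_\prec(n^{-1/2}w).
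\]

\emph{Step 4: passing to the thresholds.} First, $\cD^2\Phi/(8np)=\frac12\partial_*^2\Phi$. The field $\cV$ moves $\log\lambda_k$ with speed $2(\lambda_k-n-p)$. For the eigenvalues on which $\Phi^\pm$ depends locally, this speed is $\pm4np/r+O(n^{1/3}\log n)$. Since $\Phi^\pm$ is monotone in the eigenvalues,
\[
\Bigl|\frac{\cV\Phi}{4np}+\frac{(\partial_+-\partial_-)\Phi}r\Bigr|\le Cn^{-5/3}(\log n)\bigl(|\cD\Phi^+|+|\cD\Phi^-|\bigr).
\]
Each $\cD\Phi^\pm$ has a fixed sign. So the first bound in \eqref{eq:D2}, applied to one edge, gives $\E|\cD\Phi^\pm|\prec nw$. The right side therefore has expectation $O_\prec(n^{-2/3}w)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\rho=m^{-1/3}$. In the variables $s_\pm$, the windows defining $\cW_h$ have length $O(\rho\sqrt n\,h)$. Let $P_W(x)$ be the exact Gaussian probability of $\{x_-\le\log\lambda_p,\ \log\lambda_1\le x_+\}$. The Lipschitz bound in Theorem \ref{thm:gauss} gives
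\begin{equation}\label{eq:P1}
P_1=P_W+O(\rho n^{-1/2+\ee}).
\end{equation}

\paragraph{Times $t\ge t_1$.} Let $\tilde P_t(x)=P_t(x_++\kappa_t/r,\ x_--\kappa_t/r)$. This shift removes the first order term in Proposition \ref{prop:pde}. Let $\cG_a=\exp(\frac a2\partial_*^2)$ for $a\ge0$. In the variables $s_\pm$,
\[
\partial_*=\frac r{\sqrt{np}}\bigl(\delta_+\partial_{s_+}-\delta_-\partial_{s_-}\bigr),
\]
so for bounded $a$ the operator $\cG_a$ is a Gaussian average of width $O(n^{-1/3})$. The derivatives of $P_t$ are crudely bounded by $n^Ce^{C|x|}$. Hence thresholds outside a slightly larger admissible range contribute $O(n^{-2})$ to all such averages.

Let $\bar w$ be the supremum of $w$ over $t\ge t_1$ and over that larger range. By Proposition \ref{prop:pde}, the time derivative of $\cG_{|\kappa|-\kappa_t}\tilde P_t$ is $O_\prec(n^{-1/2}\bar w)$. Writing $\cG=\cG_{|\kappa|-\kappa_t}$, we get
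\[
\cG\tilde P_t=\cG_{|\kappa|}P_1+O_\prec(n^{-1/2}\bar w).
\]

To remove $\cG$, fix an integer $k>8/\ee$ and use
\[
I=\sum_{j<k}(I-\cG)^j\cG+(I-\cG)^k,\qquad I-\cG_a=-\frac12\int_0^a\cG_{a'}\,\partial_*^2\,da'.
\]
Lemma \ref{lem:smooth}(b) shows that $(I-\cG)^k\tilde P_t=O(n^{-2})$. Therefore
\begin{equation}\label{eq:T}
\tilde P_t=\mathcal T_tP_1+O_\prec(n^{-1/2}\bar w),\qquad \mathcal T_t=\sum_{j<k}(I-\cG)^j\cG_{|\kappa|}.
\end{equation}
The operator $\mathcal T_t$ is convolution, along $\partial_*$, with a symmetric signed measure. This measure has bounded total variation, Gaussian tails, mass one and second moment $\kappa_t$. In particular $\mathcal T_tP_W$ is Lipschitz in $s_\pm$.

The probability of a window is bounded by a difference of two values of the one-edge function $P_t$. So \eqref{eq:P1} and \eqref{eq:T}, with the trivial bound $\bar w\le2$, give $\bar w\le C\rho+O_\prec(n^{-1/2})=O(\rho)$. Using this in \eqref{eq:T}, we obtain
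\begin{equation}\label{eq:late}
\tilde P_{t_1}=\mathcal T_{t_1}P_W+O(\rho n^{-1/2+\ee}).
\end{equation}

\paragraph{Times $t\le t_1$.} We use a recursion of the kind familiar from Berry--Esseen bounds (Bolthausen, 1984). Let $\Delta(S)$ be the supremum of $|P_t-P_{t_1}|$ over $t\le t_1$, over admissible thresholds, and over the one-edge and two-edge versions under consideration. By \eqref{eq:late} and the Lipschitz bound,
\[
P\{X_t\in\cW_{Ch}\}\le C\bigl(\rho\sqrt n\,h+\Delta(S+1)\bigr),\qquad h_0\le h\le n^{-1/2}.
\]
Choose $h=h(t)=\min\{\max(\sqrt t,h_0),\,n^{-1/2}\}$. Apply \eqref{eq:cum} with $k=2$ in \eqref{eq:dt}. Only third derivatives of $\Phi$ remain, at matrices that differ from $X_t$ in one entry. Lemmas \ref{lem:smooth}(a) and \ref{lem:window}(a) give
\[
\partial_tP_t\prec n^{-1}h^{-3}\bigl(\rho\sqrt n\,h+\Delta(S+1)\bigr).
\]
We have $\int_0^{t_1}h^{-2}dt\le Cn^\ee$ and $\int_0^{t_1}h^{-3}dt\le Cn^{1-\ee}$. Hence
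\[
\Delta(S)\prec\rho n^{-1/2+\ee}+n^{-\ee}\Delta(S+1).
\]
Since $\Delta\le1$, iterating $\lceil2/\ee\rceil$ times yields $\Delta(S)\prec\rho n^{-1/2+\ee}$.

\paragraph{Conclusion.} The left side of \eqref{eq:main} lies between two values of $\tilde P_0$ whose arguments differ by $O(\rho n^{-1/2+\ee})$ in the variables $s_\pm$. Also $\kappa_{t_1}=\kappa+O(n^{\ee-1})$. For admissible thresholds we thus have
\[
P\{U_+\le s_+,\,U_-\le s_-\}=\mathcal T_{t_1}P_W+O(\rho n^{-1/2+2\ee}).
\]
Insert the expansion of $P_W$ from Theorem \ref{thm:gauss}. On its smooth terms, $\mathcal T_{t_1}$ acts as
\[
I+\frac\kappa2(\delta_+\partial_{s_+}-\delta_-\partial_{s_-})^2+O(n^{-4/3}).
\]
Applied to $F(s_+)F(s_-)$, the second order operator gives exactly the terms containing $\kappa$ in \eqref{eq:main}. Applied to the Gaussian correction terms, it gives $O(m^{-4/3})$. This proves the theorem for $s_0\le s_\pm\le\log m_\pm$.

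Finally, $1-F$, $s^2F'$ and $F''$ decay faster than any exponential. The one-edge result therefore bounds $P\{U_\pm>\log m_\pm\}$ by the asserted remainder, and larger $s_\pm$ follow by monotonicity. \qed

\section{Laguerre Polynomial Asymptotics}\label{sec:lag}

We prove Lemma \ref{lem:airy} by the Liouville--Green method, as in El Karoui (2006) and Ma (2008), but in the logarithmic variable $z=\pm\log(x/\mu_\pm)=\tau_\pm s$. Let $\varsigma=\mu_-/\mu_+$. Then \eqref{eq:ode} becomes $d^2\phi_N/dz^2=\Omega^2f(z)\phi_N$, where
\begin{align*}
\Omega&=\mu_+/2,& f(z)&=(e^z-1)(e^z-\varsigma)&&\text{at the upper edge},\\
\Omega&=d/2,& f(z)&=(1-e^{-z})(1-\varsigma e^{-z})&&\text{at the lower edge}.
\end{align*}
In both cases $\Omega\asymp m_\pm$. The parameter $\varsigma$ stays in a compact subset of $[0,1)$, and nothing degenerates at $\varsigma=0$. This is the reason why the estimates are uniform as $n/p\to1$.

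Define the increasing function $\zeta$ by $\zeta(0)=0$ and $\zeta\,(d\zeta/dz)^2=\Omega^2f$. Fix a small $z_0>0$. By Olver (1974, Chapter 11, Theorem 3.1), the equation has a solution on $[-z_0,\infty)$ of the form
\[
(d\zeta/dz)^{-1/2}\{\Ai(\zeta)+e(\zeta)\},\qquad
|e|+|e'|\le C\Omega^{-1}(1+|\zeta|)^{1/4}\exp\bigl(-\tfrac23\max(\zeta,0)^{3/2}\bigr),
\]
with $e/\Ai\to0$ as $z\to\infty$. The constant $C$ depends only on a bound for
\[
\int_{-z_0}^\infty\Bigl||f|^{-1/4}\bigl(|f|^{-1/4}\bigr)''-\frac{5\,\Omega^2|f|^{1/2}}{16|\zeta|^3}\Bigr|\,dz .
\]
The integrand does not depend on $\Omega$. Uniformly in $\varsigma$, it is $O(|z|^{-1/2})$ near the simple zero of $f$ and $O(z^{-2})$ at infinity. So $C$ is uniform.

The function $(\mp1)^N\phi_N$ is recessive as $z\to\infty$, and hence is a multiple of this solution. To find the multiple, integrate $\sqrt Q/x$ explicitly:
\[
\tfrac23\zeta^{3/2}=
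\begin{cases}
\frac12\{x-(n'+p')(1+\log x)+n'\log n'+p'\log p'\}+o(1),&x\to\infty,\\[2pt]
\frac12\{d\log(d^2/x)-d-n'\log n'+p'\log p'\}+o(1),&x\to0.
\end{cases}
\]
In these two limits, respectively,
\[
(-1)^N\phi_N\sim\frac{x^{N+d/2}e^{-x/2}}{\sqrt{(n-1)!\,(p-1)!}},\qquad
\phi_N\sim\frac{x^{d/2}}{d!}\sqrt{\frac{(n-1)!}{(p-1)!}} .
\]
Olver's solution is asymptotic to $(2\sqrt\pi)^{-1}Q^{-1/4}e^{-\frac23\zeta^{3/2}}$. Stirling's formula now shows that the multiple is $1+O(1/m_\pm)$. In the variable $s$ this reads
\[
u_\pm=\bigl(1+O(1/m_\pm)\bigr)(d\zeta/ds)^{-1/2}\{\Ai(\zeta)+e(\zeta)\}.
\]

For $|\tau s|\le z_0$ we have $\zeta\,(d\zeta/ds)^2=\tau^2Q=s+5\alpha s^2+O(\tau^2|s|^3)$. Hence $\zeta=s+\alpha s^2+O(\tau^2|s|^3)$, and by analyticity this expansion may be differentiated. Since $\tau^2=O(1/m_\pm)$, Taylor's formula proves the cases $j=0,1$ for $s\le\tau^{-1/4}$, even with the factor $e^{-3s}$.

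For $s\ge\tau^{-1/4}$ we have $\zeta^{3/2}\ge c\min(s^{3/2},s\tau^{-1/2})$. There $u_\pm$, its approximation and their first derivatives are each $O(m_\pm^{-1}e^{-3s})$.

The case $j=2$ follows by comparing $u_\pm''=\tau^2Q\,u_\pm$ with the equation $\tilde u''=s\tilde u+5\alpha s^2\Ai$, which is satisfied by $\tilde u=\Ai+\alpha(s^2\Ai'-s\Ai)$. \qed

\appendix
\section{Technical Details}\label{app}

We prove Lemma \ref{lem:res} by the multiscale argument described by Benaych-Georges and Knowles (2016). We use the standard large deviation bounds given there. For independent centered $y_k$ with bounded moments, and coefficients independent of them,
\[
\sum_kb_ky_k\prec\|b\|_2,\qquad \sum_{k,l}b_{kl}(y_ky_l-\E y_ky_l)\prec\|b\|_2 .
\]

Let $z=E+i\eta$ with $1/n\le\eta\le1$. Put $v_1=n^{-1}\sum_{i\le n}R_{ii}$ and $v_2=n^{-1}\sum_{j>n}R_{jj}$. Then $v_2=v_1+d/(nz)$. Let $R^{(a)}$ be the resolvent of $H$ with row and column $a$ removed, padded with zeros. The difference $R-R^{(a)}=Re_ae_a^\T R/R_{aa}$ has rank one and norm at most $2/\eta$. Moreover $\|Re_a\|_2^2\le\Lambda/\eta$, and
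\[
\frac1{R_{aa}}=-z-\sum_{k,l}H_{ak}R^{(a)}_{kl}H_{la},\qquad
R_{ab}=-R_{aa}\sum_kH_{ak}R^{(a)}_{kb}\quad(a\ne b).
\]
The exceptional variances change the mean of the quadratic form by $O(\|R^{(a)}\|_2/n)$. The large deviation bounds therefore give, for $i\le n<j$ and $a\ne b$,
\begin{equation}\label{eq:schur}
|1+(z+v_2)R_{ii}|+|1+(z+v_1)R_{jj}|+|R_{ab}|\prec(1+\Lambda)^{3/2}(n\eta)^{-1/2}.
\end{equation}

Fix a small $c>0$. Suppose that $\eta\ge n^{10c-1}$ and $\Lambda(z)\prec n^c$. The right side of \eqref{eq:schur} is then $O_\prec(n^{-3c})$. Put $\omega=z+d/(nz)$, which is bounded because $E\ge d/(4n)$. Averaging over $i$ and over $j$ gives
\[
1+\omega v_1+v_1^2\prec n^{-3c},\qquad p/n+(z+v_1)v_2\prec n^{-3c}.
\]
With overwhelming probability, the first relation forces $|v_1|\asymp1$, $|z+v_2|=|\omega+v_1|\asymp1$ and $|v_2|\le C$. The second then bounds $|z+v_1|$ from below. By \eqref{eq:schur}, $\Lambda(z)\prec1$.

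By \eqref{eq:mono}, $\Lambda(E+i\eta)\prec1$ implies $\Lambda(E+i\eta')\prec n^c$ for $n^{-c}\eta\le\eta'\le\eta$. Starting from $\Lambda(E+i)\le1$, a bounded number of steps gives $\Lambda\prec1$ for all $\eta\ge n^{10c-1}$. For smaller $\eta$, \eqref{eq:mono} gives $\Lambda\prec n^{10c}/(n\eta)$. As $c$ is arbitrary, the first claim follows.

Now let $\eta=n^{\ee-1}$. At the lower edge with $d<\sqrt n$, we have $(E+\eta)^2=O(1/n)$, and the second claim follows from the first. In all other cases $z/e_\pm=1+O(n^{-1/3}\log n)$. Since $e_+e_-=d/n$ and $e_++e_-=2+O(1/n)$, this gives $\omega=2+O(n^{-1/3}\log n)$. Averaging \eqref{eq:schur} over $i$ yields $(v_1+1)^2\prec n^{-\ee/2}$. Hence $0\le\im v_2\le\im v_1\prec n^{-\ee/4}$. \qed

\begin{thebibliography}{99}\small
\bibitem{} M.~Adler, P.~J. Forrester, T.~Nagao and P.~van Moerbeke (2000). Classical skew orthogonal polynomials and random matrices. \emph{J. Statist. Phys.} 99.
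\bibitem{} F.~Benaych-Georges and A.~Knowles (2016). Lectures on the local semicircle law for Wigner matrices. arXiv:1601.04055.
\bibitem{} E.~Bolthausen (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66.
\bibitem{} F.~Bornemann (2010). Asymptotic independence of the extreme eigenvalues of Gaussian unitary ensemble. \emph{J. Math. Phys.} 51.
\bibitem{} F.~Bornemann (2023). Asymptotic expansions relating to the lengths of longest monotone subsequences of involutions. arXiv:2306.03798.
\bibitem{} F.~Bornemann (2024). Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart) ensembles at the soft edge. arXiv:2403.07628.
\bibitem{} P.~Bourgade and J.~Huang (2026). Loop equations characterize random matrix statistics. arXiv:2607.07617.
\bibitem{} N.~G. de Bruijn (1955). On some multiple integrals involving determinants. \emph{J. Indian Math. Soc.} 19.
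\bibitem{} A.~Edelman, A.~Guionnet and S.~P\'ech\'e (2016). Beyond universality in random matrix theory. \emph{Ann. Appl. Probab.} 26.
\bibitem{} N.~El Karoui (2006). A rate of convergence result for the largest eigenvalue of complex white Wishart matrices. \emph{Ann. Probab.} 34.
\bibitem{} O.~N. Feldheim and S.~Sodin (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.} 20.
\bibitem{} P.~L. Ferrari and H.~Spohn (2005). A determinantal formula for the GOE Tracy--Widom distribution. \emph{J. Phys. A} 38.
\bibitem{} J.~Huang, B.~Landon and H.-T. Yau (2020). Transition from Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H os--R\'enyi graphs. \emph{Ann. Probab.} 48.
\bibitem{} J.~Y. Hwang, J.~O. Lee and K.~Schnelli (2019). Local law and Tracy--Widom limit for sparse sample covariance matrices. \emph{Ann. Appl. Probab.} 29.
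\bibitem{} I.~M. Johnstone (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29.
\bibitem{} A.~Khorunzhy, B.~Khoruzhenko and L.~Pastur (1996). Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37.
\bibitem{} Y.~Li, B.~Valk\'o and J.~Xu (2026). Soft edge limit of the Laguerre beta-ensemble at the lower edge. arXiv:2607.08536.
\bibitem{} Z.~Ma (2008). Accuracy of the Tracy--Widom limit for the largest eigenvalue in white Wishart matrices. arXiv:0810.1329.
\bibitem{} Z.~Ma (2012). Accuracy of the Tracy--Widom limits for the extreme eigenvalues in white Wishart matrices. \emph{Bernoulli} 18.
\bibitem{} D.~Nualart (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer.
\bibitem{} F.~W.~J. Olver (1974). \emph{Asymptotics and Special Functions}. Academic Press.
\bibitem{} N.~S. Pillai and J.~Yin (2014). Universality of covariance matrices. \emph{Ann. Appl. Probab.} 24.
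\bibitem{} S.~N. Roy (1953). On a heuristic method of test construction and its use in multivariate analysis. \emph{Ann. Math. Statist.} 24.
\bibitem{} K.~Schnelli and Y.~Xu (2023). Convergence rate to the Tracy--Widom laws for the largest eigenvalue of sample covariance matrices. \emph{Ann. Appl. Probab.} 33.
\bibitem{} G.~Szeg\H o (1975). \emph{Orthogonal Polynomials}, 4th edition. Amer. Math. Soc.
\bibitem{} T.~Tao and V.~Vu (2010). Random matrices: the distribution of the smallest singular values. \emph{Geom. Funct. Anal.} 20.
\bibitem{} H.~Wang (2022). Optimal smoothed analysis and quantitative universality for the smallest singular value of random matrices. arXiv:2211.03975.
\bibitem{} H.~Widom (1999). On the relation between orthogonal, symplectic and unitary matrix ensembles. \emph{J. Statist. Phys.} 94.
\end{thebibliography}

\end{document}
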